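# Universality of Fixed-Charge Blending Polytopes with One Arc Capacity or Two Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many process-industry planning models combine fixed charges with a requirement on the average quality of a blend. Papageorgiou, Toriello, Nemhauser and Savelsbergh found two classes of facets for the uncapacitated single-consumer case, and proposed arc capacities and multiple attributes as next steps. We show that either step makes the facet structure arbitrary. Suppose that a single arc receives capacity 1/2, or that a second attribute with values ±1 is added. Then every polytope occurs as a face of the polar of the convex hull, for an instance whose number of suppliers is linear in the size of the polytope's inequality description.

Optimization over these sets takes quadratic time. Nevertheless, general linear feasibility reduces to their exact separation with a linear number of arithmetic operations, and counting the facets through a given point is #P-hard. The extra constraint is necessary, since without it non-rational polytopes cannot occur. Finally, the face lattice of every polytope occurs as an interval for two consumers with unit supplies and no arc capacities, and for one good supplier with two capacitated arcs.

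## 1 Introduction and Problem Statement

A plant that buys raw materials of different qualities can often meet a specification by mixing a cheap, poor material with an expensive, pure one. If each source also carries a setup cost, the choice of a blend is a mixed-integer program. The usual way to strengthen such programs is to isolate a small substructure, describe its facets, and extend the description one side constraint at a time. This paper determines what happens at the first such extension.

Let $S$ be a set of $m$ suppliers, one of which is labelled $0$. Let $p_j$ be the *purity difference* of supplier $j$, that is, its quality minus the quality required by the consumer. A supplier is *good* if $p_j>0$ and *bad* if $p_j<0$. The single-consumer uncapacitated fixed-charge transportation problem with blending has the feasible set

$$X=\Big\{(\mathbf x,\mathbf y)\in\mathbb R^S_+\times\{0,1\}^S:\ \sum_j p_jx_j\ge0,\quad \sum_j x_j\le1,\quad \mathbf x\le\mathbf y\Big\}.\tag{1}$$

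We call the first two constraints the *blending row* and the *demand row*.

Papageorgiou, Toriello, Nemhauser and Savelsbergh [7] derived two exponential classes of facets of $\operatorname{conv}(X)$ and separated them in $O(m^2)$ and $O(m^3)$ time. They proved that these classes complete the description when there is one good or one bad supplier. Their first open direction is the capacitated problem, where they report complicated cuts even with one good supplier. They also point to models with several attributes.

We study minimal versions of these two extensions:

$$P^{\rm cap}=\operatorname{conv}\{(\mathbf x,\mathbf y)\in X: x_0\le\tfrac12\},\qquad P^{\rm att}=\operatorname{conv}\Big\{(\mathbf x,\mathbf y)\in X:\sum_{j\ne0}x_j-x_0\ge0\Big\}.$$

The first has one capacitated arc. The second has a further attribute, with purity difference $-1$ at supplier $0$ and $+1$ elsewhere.

Without blending, flow cover inequalities describe the single-node fixed-charge polytope with equal capacities [6]. Valid inequalities for pooling with fixed charges are given in [2].

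Universality theorems are known for other families. Billera and Sarangarajan [1] realize all 0-1 polytopes as faces of asymmetric traveling salesman polytopes. De Loera and Onn [3] realize all rational polytopes as slim three-way transportation polytopes. Průša and Werner [8] reduce linear programming efficiently to the LP relaxations of several NP-hard problems. These families have a growing number of coupling constraints and NP-hard integer versions. Closer in spirit is recent work of Qu and Lee [9] on universality for disjunctions of three staircase simplices. Our sets have only three rows besides the bounds $\mathbf 0\le\mathbf x\le\mathbf y$, and one can optimize over them by inspecting $O(m^2)$ blends. We know of no earlier universality theorem for blending sets.

In Section 2 we prove the main result. For every polytope $Q$ there is an instance of $P^{\rm cap}$, and of $P^{\rm att}$, in which the facets containing a certain face correspond to the vertices of $Q$. The coordinates of each vertex can be read from the coefficients of its facet. A classification of all facets of either model would therefore include a classification of the vertices of all polytopes. We then reduce linear feasibility to separation, and show that $\operatorname{conv}(X)$ itself is not universal over the reals. Section 3 treats two consumers and the case of one good supplier, and Section 4 lists open questions. All results concern exact descriptions and do not limit what approximate cut families can achieve.

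## 2 A Single-Consumer Model with One Additional Constraint

Throughout this section, $P$ is either $P^{\rm cap}$ or $P^{\rm att}$. In our instances $p_0=-1$, and every other supplier belongs to one of the three classes below. To supplier $j\neq0$ we attach the number $\theta_j=2p_j/(1+p_j)$ and a line $\Lambda_j$ in an auxiliary $(a,b)$-plane.

| Class | Parameter | $p_j$ | $\theta_j$ | $\Lambda_j$ |
|---|---|---|---|---|
| low, $L$ | $a_j>1$ | $-1/(2a_j+1)$ | $-1/a_j$ | vertical, $a=a_j$ |
| middle, $M$ | $\sigma_j>0$ | $\sigma_j/(2+\sigma_j)$ | $\sigma_j/(1+\sigma_j)$ | $b=\sigma_ja$ |
| high, $H$ | $b_j>1$ | $(b_j+1)/(b_j-1)$ | $1+1/b_j$ | horizontal, $b=b_j$ |

We identify suppliers with their lines. We use the scaled flows $\lambda=2x_0$ and $\xi_j=(1+p_j)x_j$ for $j\ne0$, so that $x_j=(1-\theta_j/2)\xi_j$. The blending row becomes $\sum\theta_j\xi_j\ge\lambda$. Both rows are tight exactly when

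$$\sum_{j\neq0}\xi_j=1,\qquad\sum_{j\neq0}\theta_j\xi_j=\lambda.\tag{2}$$

The polytope $P$ is full-dimensional. Indeed, its feasible flows form a full-dimensional polytope, each of them can be paired with $\mathbf y=\mathbf 1$, and $\mathbf x=\mathbf 0$ can be paired with any $\mathbf y$.

### 2.1 Extreme Points

A *basic point* is a pair $(\mathbf x,\mathbf y)$ in which $\mathbf x$ is a vertex of the polytope of feasible flows and $\mathbf y$ is the indicator vector of its support.

**Proposition 1.** *The basic points of $P^{\rm cap}$ are the following, where unmentioned flows are zero.*

- *(a) A middle and a low supplier with $\lambda=0$, or a middle and a high supplier with $\lambda=1$, satisfying (2).*
- *(b) A low and a high supplier with $\lambda\in\{0,1\}$, satisfying (2).*
- *(c) A middle supplier $i$ with $\xi_i=1$ and $\lambda=\theta_i$.*
- *(d) A middle or high supplier $j$ with $x_j=1$.*
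- *(e) A high supplier $h$ with $x_h=x_0=1/2$.*
- *(f) The origin.*
- *(g) A high supplier $h$ with $\xi_h=1/\theta_h$ and $\lambda=1$.*

*The basic points of $P^{\rm att}$ are those of types (a)–(f).*

**Proof.** A vertex with $x_0<1/2$ is a vertex of the uncapacitated flow polytope. It is therefore the origin, one good supplier sending one unit, or a good and a bad supplier with both rows tight [7, Proposition 1]. If the bad supplier is $0$, then (2) and $\lambda<1$ force the good one to be middle.

When $x_0=1/2$, the other flows satisfy $\sum_{j\ne0}p_jx_j\ge1/2$ and $\sum_{j\ne0}x_j\le1/2$. A vertex of this system uses one high supplier with one row tight, or a high and a non-high supplier with both rows tight.

The flow polytope of $P^{\rm att}$ is a cone truncated by the demand row. On the hyperplane $\sum_jx_j=1$, its second blending constraint reads $x_0\le1/2$. This gives the last statement. ∎

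For arbitrary purities, the same argument gives $O(m^2)$ basic points, each with at most three positive flows. To optimize a linear function, open the arcs with negative fixed cost and compare these points.

A *generator* is a basic point or a coordinate direction $y_j$. The *value* of an affine function at the direction $y_j$ is its coefficient on $y_j$. Every feasible flow is a convex combination of vertex flows whose supports it contains. Hence **an affine function that is nonnegative at all generators is nonnegative on $P$.**

We call the points of type (a) *core points*. Let $i\in M$ and $j\in L\cup H$, let their lines cross at $(a,b)$, and put $D=a+b+ab$. By (2), the core point $v^{ij}$ has

$$\xi_i=(a+b)/D,\qquad\xi_j=ab/D.$$

Write $y(J)=\sum_{j\in J}y_j$. The following six affine functions vanish at every core point:

$$\begin{aligned}
g_1&=y(M)-1, & g_2&=y(L)-1+\lambda, & g_3&=y(H)-\lambda,\\
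g_4&=y_0-\lambda, & g_5&=\textstyle\sum_{j\ne0}\theta_j\xi_j-\lambda, & g_6&=\textstyle1-\sum_jx_j.
\end{aligned}$$

### 2.2 Facets of the Two Polytopes

For a face $F$ of $P$, let $V(P,F)$ be the cone of affine functions that are nonnegative on $P$ and vanish on $F$. It is the cone over a face of the polar of $P$, and its extreme rays define the facets that contain $F$. For a matrix $B$, let $|B|$ be its total number of rows, columns and nonzero entries.

**Theorem 1 (Universality).** *Let $Q=\{\mathbf w\in\mathbb R^d:B(1,\mathbf w)\ge\mathbf 0\}$ be a nonempty polytope, where $B$ is a real matrix. There is an instance with $m=O(|B|)$ suppliers and distinct nonzero purity differences such that, for each $P\in\{P^{\rm cap},P^{\rm att}\}$, there are a face $F$ and an affine map $\mathbf w\mapsto\pi_{\mathbf w}$ with the following properties.*

1. *The map $(\rho,\rho\mathbf w)\mapsto\rho\pi_{\mathbf w}$ is a linear isomorphism from the cone over $Q$ onto $V(P,F)$. In particular, the facets containing $F$ are given exactly by the inequalities $\pi_{\mathbf w}\ge0$ for the vertices $\mathbf w$ of $Q$.*
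2. *For each $j=1,\dots,d$, one of the $y$-coefficients of $\pi_{\mathbf w}$ is a nonconstant affine function of $w_j$ alone.*
3. *If $B$ is rational, then the instance, the map and a point in the relative interior of $F$ are rational and computable in polynomial time.*

We first explain the idea. Consider a linear function $\psi=\sum_{j\ne0}(f_jy_j-c_j\xi_j)$. At the crossing $(a,b)$ of $\Lambda_i$ and $\Lambda_j$,

$$D\,\psi(v^{ij})=U_j-W_i,\qquad\text{where}\quad U_j=Df_j-ab\,c_j,\quad W_i=(a+b)c_i-Df_i.\tag{3}$$

On a vertical line,

$$U_j=a_jf_j+b\,[(1+a_j)f_j-a_jc_j],$$

and the symmetric formula holds on a horizontal line. On a middle line,

$$W_i=(1+\sigma_i)(c_i-f_i)\,a-\sigma_if_i\,a^2.$$

Choosing $\psi$ is therefore the same as choosing an arbitrary affine function $U_j$ on each vertical and horizontal line, and an arbitrary polynomial $W_i$ of degree at most two, vanishing at the origin, on each middle line.

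Now pass a middle line through the crossing of a vertical and a horizontal line. If $\psi$ vanishes at both resulting core points, the two affine functions must agree at that crossing. We can impose this equation at any crossings we choose, and so encode any linear system. The resulting equations resemble those for frameworks of crossing beams in rigidity theory [11].

**Example.** The lines $a=2$, $b=2$ and $b=a$ represent purity differences $-1/5$, $3$ and $1/3$. In one core point the middle supplier sends $3/8$ and the low supplier sends $5/8$. In the other the middle supplier again sends $3/8$, the high supplier sends $1/8$, and supplier $0$ sends $1/2$. When the two tightness equations are subtracted, the coefficients of the middle supplier cancel.

#### Three-point systems

A *three-point system* has a finite set of real numbers, called *nodes*, and a variable $\zeta_k$ for each node $k$. Its conditions are of three kinds:

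- $\zeta_k=0$ for certain *anchors* $k$;
- collinearity of the points $(k,\zeta_k)$ for certain *triples* of nodes;
- $\zeta_k\ge0$ for certain non-anchor *sign nodes* $k$.

**Proposition 2.** *Let $B$ have columns $0,\dots,d$. There are an integer $n=O(|B|)$ and a three-point system with $O(n)$ nodes and at most $n-5$ triples such that:*

- *(i) the integers $1,\dots,n$ are nodes, all other nodes lie in $(4,n-1)$, and $1,2,n-1,n$ are anchors;*
- *(ii) for each $\mathbf z\in\mathbb R^{d+1}$, the equations have exactly one solution $\zeta(\mathbf z)$ with $\zeta_{3+j}=z_j$ for $j=0,\dots,d$, and this solution is linear in $\mathbf z$;*
- *(iii) the values of $\zeta(\mathbf z)$ at the sign nodes are positive multiples of the entries of $B\mathbf z$, one for each nonzero row.*

**Proof.** Reserve $1,2$ as anchors and $3,\dots,3+d$ for the variables. To each row with $r\ge1$ nonzero entries, assign the next $2r+1$ integers $o,\dots,o+2r$. Finish with two anchors $n-1,n$. Scale $B$ by a positive number so that its entries have absolute value at most $1/(5n)$.

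Consider a row $\sum_{l=1}^r\beta_lz_{j_l}$. Make $o$ an anchor and $o+2r$ a sign node. For each $l$, put $\gamma=(-1)^{r-l}\beta_l$, $k=o+2l-1$ and $k'=3+j_l$. Add an anchor at

$$k''=k+\frac{\gamma(k-k')}{1-\gamma}.$$

Then $0<|k''-k|\le1/4$, so all nodes are distinct. Since $k-k''=\gamma(k'-k'')$, the triple $\{k,k',k''\}$ forces $\zeta_k=\gamma z_{j_l}$. The triple $\{k-1,k,k+1\}$ then forces $\zeta_{k+1}=2\zeta_k-\zeta_{k-1}$. Imposing these two triples for every $l$ determines all the variables and gives $\zeta_{o+2r}=2\sum_l\beta_lz_{j_l}$. ∎

#### The instance

Let $N=n^2$, and let $\tau$ be the number of triples. For each node $k$, take the vertical line $a=N+k$ and call it $k$. Take the horizontal lines $b=2,3,\dots,\bar b$, where $\bar b=\tau+3<n$. The first is the *bottom*, the last is the *top*, and the others correspond to the triples.

Each middle supplier has two designated *supports* among these lines. There are four kinds of middle supplier.

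- A *weld* passes through the crossing of a vertical $k$ and a horizontal $h$. Its supports are $h$ and one vertical adjacent to $k$. We place welds at $(k,\text{bottom})$ for every node, at $(k,\text{top})$ for every anchor, and at $(k,h)$ whenever $k$ belongs to the triple of $h$.
- A *test* passes through $(k,\text{top})$, one for every sign node $k$. Its supports are the top and one vertical adjacent to $k$.
- The two *sentinels* $i_-$ and $i_+$ have slopes $1/(N+n)$ and $1/n$. Their supports are the verticals $1,2$ and the verticals $n-1,n$, respectively.
- The *calibrator* passes through $(N+3+\eta,\bar b)$, where $\eta\in[0,1/2]$ is chosen later. Its supports are the vertical $2$ and the top.

Consider the strip $N+1\le a\le N+n$. The sentinels meet no horizontal line in this strip. Every other middle line has slope strictly between those of the sentinels. It rises by less than $1$ across the strip, so it meets exactly one horizontal there. In particular, all slopes are distinct, and hence so are all purity differences. There are $O(n)$ suppliers.

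Let $T$ consist of the core points $v^{ij}$ for which $j$ is a support of $i$, together with $v^{ik}$ for each weld $i$ at $(k,h)$. For a test $i$ at $(k,\text{top})$, call $v^{ik}$ a *test point*. Let $v^*$ be the core point formed by the calibrator and the vertical $3$.

For a middle supplier $i$, let $a_i'<a_i''$ be the abscissas at which it crosses its supports. The construction has the following property.

> **(∗)** If a core point $v^{ij}$ is not in $T$, is not a test point, and is not $v^*$, then the abscissa of its crossing lies outside $[a_i',a_i'']$.

For $\rho\in\mathbb R$ and $\mathbf z\in\mathbb R^{d+1}$, define a linear function $\psi_{\rho,\mathbf z}$ by prescribing its $U$ and $W$:

- On a vertical $k$, let $U_k=\rho+(b-2)\zeta_k(\mathbf z)$.
- On the bottom and the top, let $U=\rho$.
- On the horizontal $h$ of a triple, let $U_h$ be the affine function that agrees with the three functions $U_k$ at their crossings. It exists by collinearity.
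- On a middle line, let $W_i$ agree with the functions $U_j$ of its two supports at their crossings. Together with $W_i(0)=0$, this determines $W_i$.

Then $\psi_{\rho,\mathbf z}$ depends linearly on $(\rho,\mathbf z)$. Propositions 3–5 below hold whether or not the calibrator is included.

**Proposition 3.** *The affine functions that vanish on $T$ are exactly the functions $\psi_{\rho,\mathbf z}+\sum_{l=1}^6\mu_lg_l$.*

**Proof.** These functions vanish on $T$ by (3).

Conversely, take an affine function that vanishes on $T$. Subtract multiples of $g_4$, $g_6$ and $g_5$, in this order, to remove the $y_0$ term, the constant term and the $\lambda$ term. What remains is a function $\psi$ as in (3).

Let $G=\rho+G_0$, with $G_0\in\operatorname{span}\{a,b,ab\}$, be the bi-affine function that agrees with $U$ on the bottom and the top. The bottom welds give $U_k-G=(b-2)\zeta_k$ for some numbers $\zeta_k$. The top welds give $\zeta_k=0$ at the anchors. The remaining welds give the collinearity conditions and determine each $U_h$. So $\zeta=\zeta(\mathbf z)$ for some $\mathbf z$.

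Thus every $U_j$ of $\psi-\psi_{\rho,\mathbf z}$ is a restriction of $G_0$. The same holds for every $W_i$, because $W_i$ and $G_0|_{\Lambda_i}$ have degree at most two and agree at $0$, $a_i'$ and $a_i''$.

It remains to treat a basis of the possible $G_0$. By (3), the choices $G_0=D$, $G_0=b$ and $G_0=ab$ correspond respectively to

$$y(L\cup H)-y(M)=g_2+g_3-g_1,$$

$$y(H)-\sum\theta_j\xi_j=g_3-g_5,$$

$$\sum\xi_j-y(M)=\tfrac12g_5-g_6-g_1.\qquad∎$$

For $\psi_{1,\mathbf 0}$, every $U_j$ equals $1$. So at a crossing with abscissa $a$,

$$D\,\psi_{1,\mathbf 0}(v^{ij})=1-W_i(a)=(1-a/a_i')(1-a/a_i'').\tag{4}$$

We also need three values of $\psi_{\rho,\mathbf z}$. At the test point $v$ of a sign node $k$,

$$D\,\psi_{\rho,\mathbf z}(v)=(\bar b-2)\,\zeta_k(\mathbf z).\tag{5}$$

Where $i_+$ crosses the vertical $k$, at $a=N+k$,

$$D\,\psi_{\rho,\mathbf z}(v^{i_+k})=\rho\,(1-a/a'_{i_+})(1-a/a''_{i_+})+(a/n-2)\,\zeta_k(\mathbf z).\tag{6}$$

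For $k=1$, this is a positive multiple of $\rho$. Since $a/n>2$, the value for $k=3+j$ then determines $z_j$.

Finally, let $b^*=\bar b(N+3)/(N+3+\eta)>5/2$ be the ordinate of the crossing that defines $v^*$. Then

$$D\,\psi_{\rho,\mathbf z}(v^*)=(b^*-2)(z_0-\varepsilon\rho),\qquad\varepsilon=\frac{\eta}{(b^*-2)(N+2)(N+3+\eta)}\le\eta.\tag{7}$$

#### Lifting

We next choose the multipliers $\mu_l$. Call the following suppliers *fixed*: supplier $0$, the verticals $1$ and $n$, the bottom, the top, and the two sentinels. Their coefficients in $\psi_{\rho,\mathbf z}$ depend on neither $\mathbf z$ nor $\eta$. A generator is *fixed* if it involves only fixed suppliers.

**Proposition 4.** *There are multipliers $\mu_1^*,\dots,\mu_6^*$, independent of $\eta$, such that $\psi_{1,\mathbf 0}+\sum_l\mu_l^*g_l$ has the following properties.*

- *(i) It is nonnegative at every non-core generator, and positive at those that are not fixed.*
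- *(ii) It vanishes at six fixed generators on which the values of $g_1,\dots,g_6$ form a nonsingular matrix.*

**Proof.** We first record the coefficients of $\psi_{1,\mathbf 0}$.

- For a low supplier put $s=1/a_j\in(0,1)$. Then $f=s$ and $c=s(1+s)$.
- For a high supplier put $t=1/b_j\in(0,1)$. Then $f=t$ and $c=t(1+t)$.
- For a middle supplier put $\kappa=1/a'+1/a''$ and $\omega=1/(a'a'')$. By (4), $f=\omega/\sigma$ and $c-f=\kappa/(1+\sigma)$.

The table lists all non-core generators, the values of the $g_l$, and the condition for $\psi_{1,\mathbf 0}+\sum\mu_lg_l$ to be nonnegative there. We abbreviate $\nu=\mu_3-\mu_1-\mu_2$. For $P^{\rm att}$, delete the last row.

| Generator | $(g_1,\dots,g_6)$ | Condition |
|---|---|---|
| $y_j$, middle | $(1,0,0,0,0,0)$ | $\mu_1\ge-\omega/\sigma$ |
| $y_j$, low | $(0,1,0,0,0,0)$ | $\mu_2\ge-s$ |
| (b), $\lambda=1$ | $(-1,1,0,0,0,0)$ | $\mu_2\ge\mu_1-s(1-t)$ |
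| $y_j$, high | $(0,0,1,0,0,0)$ | $\mu_3\ge-t$ |
| (b), $\lambda=0$ | $(-1,0,1,0,0,0)$ | $\mu_3\ge\mu_1-t(1-s)$ |
| $y_0$ | $(0,0,0,1,0,0)$ | $\mu_4\ge0$ |
| (c) | $(0,\theta-1,-\theta,1-\theta,0,0)$ | $\mu_4\ge\kappa+\mu_2+\sigma\mu_3$ |
| (d), middle | $(0,-1,0,0,\frac{2\theta}{2-\theta},0)$ | $\mu_5\ge\frac{\kappa+\omega/2+\mu_2}{\sigma}+\frac{\mu_2}2$ |
| (d), high | $(-1,-1,1,0,\frac{2\theta}{2-\theta},0)$ | $\mu_5\ge\frac{3t}2+\frac{1-\nu}{1+t}+\frac\nu2-1$ |
| (e) | $(-1,0,0,0,\frac{2t}{1-t},0)$ | $\mu_5\ge t+\mu_1\frac{1-t}{2t}$ |
| (f) | $(-1,-1,0,0,0,1)$ | $\mu_6\ge\mu_1+\mu_2$ |
| (g) | $(-1,0,0,0,0,\frac t{1+t})$ | $\mu_6\ge\mu_1(1+1/t)$ |

For $l=1,\dots,6$ in turn, let $\mu_l^*$ be the largest of the lower bounds on $\mu_l$. We claim that each maximum is attained only at fixed generators.

The extreme values of $s$ and $t$ belong to fixed suppliers. The sentinel $i_-$ maximizes $\kappa$ and $\omega$ and uniquely minimizes $\sigma$. The sentinel $i_+$ minimizes $\omega$ and uniquely maximizes $\sigma$. Now consider each multiplier.

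1. The maximum is attained only at $i_+$, and $\mu_1^*<0$.
2. The first bound is largest only at the smallest $s$. The second is largest only at the smallest $s$ and the largest $t$. Also $\mu_2^*\ge-\min s$.
3. The symmetric statements hold, and $\mu_3^*<0$.
4. The direction $y_0$ is fixed. Since $\mu_3^*<0$, the bound from (c) is largest only at $i_-$.
5. The numerator $\kappa+\omega/2+\mu_2^*$ is positive, so the first bound is largest only at $i_-$. The second bound is strictly convex in $t$ if $\nu<1$, and strictly increasing otherwise. In both cases it is largest only at extreme values of $t$. The third bound is strictly increasing in $t$, because $\mu_1^*<0$.
6. The origin is fixed, and the bound from (g) is strictly increasing in $t$.

This proves the claim. Part (i) and the independence of $\eta$ follow. For (ii), choose one maximizer for each $l$. The corresponding matrix is triangular with positive diagonal. ∎

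In every row of the table, the last nonzero value of $g_1,\dots,g_6$ is positive. So for large $K$, the function $\sum_lK^lg_l$ is positive at every non-core generator. It follows that the convex hull $C$ of the core points is a face of $P$. We call it the *core face*.

Put $\Pi_{\rho,\mathbf z}=\psi_{\rho,\mathbf z}+\rho\sum_l\mu_l^*g_l$.

**Proposition 5.** *There is $\delta\in(0,1/2]$ such that, whenever $0\le\eta\le\delta$ and $\|\mathbf z\|_\infty\le\delta$, the function $\Pi_{1,\mathbf z}$ is nonnegative at every generator except possibly the test points and $v^*$. For rational $B$, a rational such $\delta$ is computable in polynomial time.*

**Proof.** The value is zero on $T$. At a fixed non-core generator it is nonnegative and independent of $(\eta,\mathbf z)$. At every remaining generator in question, it is positive for $(\eta,\mathbf z)=(0,\mathbf 0)$, by (∗) and (4) or by Proposition 4.

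Each of these $O(m^2)$ values has the form $\varphi(\eta)+\sum_j\varphi_j(\eta)z_j$. Here $\varphi$ and the $\varphi_j$ are rational functions of bounded degree with no pole at $0$, and $\varphi(0)>0$. Continuity gives $\delta$. For rational $B$, the coefficients of these functions have polynomial encoding length. We may then take $\delta=2^{-q}$ with $q$ polynomial in the input length. ∎

**Proof of Theorem 1.** Choose $R\ge1$ with $Q\subseteq[-R,R]^d$, and set $\eta=\delta/R$. Then $0<\varepsilon\le\delta/R$.

Take the six generators of Proposition 4(ii). If one of them is a direction $y_j$, replace it by the feasible point obtained from $v^{i_-1}\in T$ by setting $y_j=1$. The possible suppliers $j$ are $i_+$, the vertical $n$, the top and $0$, and none of them is open in $v^{i_-1}$. Let $F$ be the smallest face of $P$ containing $T$, $v^*$ and these six points.

Suppose $\pi\in V(P,F)$. By Proposition 3, $\pi=\psi_{\rho,\mathbf z}+\sum\mu_lg_l$. It vanishes at the six fixed generators, where $\psi_{\rho,\mathbf z}$ agrees with $\rho\psi_{1,\mathbf 0}$. Proposition 4(ii) therefore gives $\mu=\rho\mu^*$, so $\pi=\Pi_{\rho,\mathbf z}$. Equations (5), (6) and (7) now give

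$$B\mathbf z\ge\mathbf 0,\qquad\rho\ge0,\qquad z_0=\varepsilon\rho.$$

If $\rho=0$, then $\mathbf z=\mathbf 0$, because $Q$ is nonempty and bounded. If $\rho>0$, then $\mathbf z=\varepsilon\rho(1,\mathbf w)$ for some $\mathbf w\in Q$. In both cases $\pi=\rho\pi_{\mathbf w}$ with $\mathbf w\in Q$, where

$$\pi_{\mathbf w}=\Pi_{1,\varepsilon(1,\mathbf w)}.$$

Conversely, let $\mathbf w\in Q$. The function $\pi_{\mathbf w}$ is nonnegative at the test points by (5), zero at $v^*$ by (7), and nonnegative at all other generators by Proposition 5. It is therefore nonnegative on $P$. It vanishes at the points that define $F$, so it belongs to $V(P,F)$. By (6), the linear map $(\rho,\mathbf z)\mapsto\Pi_{\rho,\mathbf z}$ is injective. This proves part 1.

For a vertical $k$ we have $f_k=U_k|_{b=0}/a_k$. The $y$-coefficient of the vertical $3+j$ in $\pi_{\mathbf w}$ is thus

$$\mu_2^*+\frac{1-2\varepsilon w_j}{N+3+j},$$

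which proves part 2.

For rational $B$, we can choose $R$ of polynomial encoding length, and all other steps are explicit. The average of the points that define $F$ lies in its relative interior. This proves part 3. ∎

**Corollary 1.** *For each of the families $P^{\rm cap}$ and $P^{\rm att}$:*

- *(a) counting the facets that contain a given point is #P-hard;*
- *(b) deciding whether the hyperplane of some facet contains two given points is NP-hard;*
- *(c) some instance with real purities is not combinatorially equivalent to any rational polytope.*

**Proof.** (a) Counting the vertices of a polytope given by rational inequalities is #P-hard [5]. Apply Theorem 1 and use a point $v$ in the relative interior of $F$.

(b) Take $Q=[0,1]^d$ and a subset-sum equation $\sum\alpha_jw_j=\alpha_0$. The map $(\rho,\mathbf z)\mapsto\Pi_{\rho,\mathbf z}$ is injective, and every $\pi_{\mathbf w}$ vanishes at $v$. So we can solve a linear system for a point $v'$ with $\pi_{\mathbf w}(v')=\sum\alpha_jw_j-\alpha_0$ for all $\mathbf w$. A facet hyperplane contains $v$ and $v'$ exactly when the equation has a binary solution.

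(c) Perles constructed a polytope that is not combinatorially equivalent to any rational polytope [4, Section 5.5]. Take it as $Q$. A rational realization of $P$ would give a rational realization of $V(P,F)$, and hence of $Q$. ∎

### 2.3 Separation

The next result shows that exact separation is as hard as general linear feasibility, with only linear overhead in arithmetic operations.

**Theorem 2 (Separation).** *Let $B$ be an integer matrix and $\mathbf r$ an integer vector. With $O(|B|)$ arithmetic operations on numbers of polynomial length, one can compute an instance with $O(|B|)$ suppliers and a point $\hat v$ in the affine hull of its core face such that*

$$\{\mathbf u\ge\mathbf 0:B^{\mathsf T}\mathbf u=\mathbf r\}\ne\emptyset\iff\hat v\in P^{\rm cap}\iff\hat v\in P^{\rm att}.$$

**Proof.** Delete the zero rows of $B$. Let $\Delta$ be $n$ plus the sum of the absolute values of the input entries. Build the instance of Section 2.2 without the calibrator, using the scale factor $1/(5n\Delta)$ in Proposition 2. Each core point has $O(1)$ nonzero coordinates, and each coordinate is a ratio of integers of magnitude $\Delta^{O(1)}$.

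Write $\bar v=(1,v)$, and regard affine functions of $v$ as linear functions of $\bar v$. By (6), for each $j$ there is an explicit linear combination $E_j$ of two homogenized core points such that

$$\Big(\psi_{\rho,\mathbf z}+\sum\mu_lg_l\Big)(E_j)=z_j$$

for all $\rho$, $\mathbf z$ and $\mu$. Put

$$E=\sum_jr_jE_j,\qquad Y=E+K\sum_{v\in T}\bar v,\qquad K=\Delta^{cn},$$

where $c$ is a sufficiently large absolute constant. The first coordinate of $Y$ is positive. Dividing by it gives $(1,\hat v)$. All of this takes $O(n)$ operations.

Suppose $\hat v\in P$, and let $B\mathbf z\ge\mathbf 0$. After scaling $\mathbf z$ down, $\Pi_{1,\mathbf z}$ is nonnegative on $P$, by (5) and Proposition 5. It vanishes on $T$, so $0\le\Pi_{1,\mathbf z}(Y)=\mathbf r^{\mathsf T}\mathbf z$. By Farkas' lemma the system is feasible.

Conversely, let $\mathbf u$ be a basic feasible solution. Its entries are at most $\Delta^{O(n)}$. Since $\mathbf r^{\mathsf T}\mathbf z=\mathbf u^{\mathsf T}B\mathbf z$, equation (5) gives a nonnegative combination $E'$ of homogenized test points such that every function in Proposition 3 vanishes at $E-E'$. Therefore $E-E'$ lies in the span of $\{\bar v:v\in T\}$.

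The entries of $E-E'$ have magnitude $\Delta^{O(n)}$. Choose a basis of this span from $T$, and clear the denominators of each basis vector. By Cramer's rule, $E-E'$ has coefficients of magnitude $\Delta^{O(n)}\le K$ in this basis. So $Y$ is a nonnegative combination of homogenized core points, and $\hat v\in P$. ∎

An exact separation routine using $O(m^\gamma)$ arithmetic operations, with $\gamma\ge1$, would thus decide linear feasibility in $O(|B|^\gamma)$ operations. The routines in [7] for the two facet classes have $\gamma=2$ and $\gamma=3$. Strongly polynomial algorithms for general linear programming have recently been announced, but with far larger exponents; see [12].

### 2.4 Relation to the Uncapacitated Polytope

The additional constraint in Theorem 1 cannot be dropped.

**Theorem 3 (Sharpness).** *For any distinct nonzero real purity differences, $\operatorname{conv}(X)$ is combinatorially equivalent to a rational polytope. Consequently, Theorem 1 fails for $\operatorname{conv}(X)$ when $Q$ is a non-rational polytope.*

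**Sketch of Proof.** Arrange the slacks of a valid inequality in a matrix indexed by good and bad suppliers. The rank of the equations given by its zero entries depends only on the positions of those entries. Every facet therefore survives a small perturbation of the purities. The full proof is in the appendix.

## 3 Special Cases: Two Consumers or One Good Supplier

We now consider two other cases of the transportation model in [7]. In the first, a supply bound plays the role of the arc capacity. The second is the capacitated case that the authors of [7] attempted.

**Theorem 4.** *Consider either of the following models.*

- *(a) Two consumers with a common quality requirement, lower bound $0$ and upper bound $1$ on every supply and demand, and no arc capacities.*
- *(b) One consumer, exactly one good supplier, and two capacitated arcs.*

*For every $Q$ as in Theorem 1, there is an instance with $O(|B|)$ suppliers whose convex hull has, as an interval of its face lattice, the face lattice of $Q$ with the order reversed. The reduction of Theorem 2 also applies to both models.*

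**Proof.** Let $F_1$ be the smallest face of the core face $C$ that contains $T$ and $v^*$. The conditions $B\mathbf z\ge\mathbf 0$, $\rho\ge0$ and $z_0=\varepsilon\rho$ in the proof of Theorem 1 used only core points, and so did the injectivity argument. Hence the affine functions on $\operatorname{aff}C$ that are nonnegative on $C$ and vanish on $F_1$ form a copy of the cone over $Q$. The interval $[F_1,C]$ is therefore as required.

In Theorem 2 we have $\hat v\in\operatorname{aff}C$, so $\hat v\in P$ exactly when $\hat v\in C$. For both claims, it thus suffices to realize the core face as a face of each model.

(a) Add a supplier $q$ with $p_q=1$. Close the arc from $q$ to consumer 1, and close all arcs to consumer 2 except those from $0$ and $q$. Require both rows of consumer 2 to be tight. These conditions define a face, on which $0$ and $q$ each send $1/2$ to consumer 2. The supply bound of supplier $0$ then limits its flow to consumer 1 to $1/2$. So this face is a copy of $P^{\rm cap}$.

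(b) Choose $\Gamma>\max_jp_j$ and replace every $p_j$ by $p_j-\Gamma$. Add a supplier $q$ with $p_q=\Gamma$. Give $q$ capacity $1/2$ and supplier $0$ capacity $1/4$. Consider the face on which $x_q=1/2$ and both rows are tight. There the old flows sum to $1/2$ and satisfy $\sum p_jx_j=0$ for the original purities. Doubling these flows identifies this face with the face of $P^{\rm cap}$ defined by (2), which contains $C$. ∎

## 4 Future Research

Three questions remain. First, the construction does not cover a single attribute with both a lower and an upper quality limit, or a common capacity on all arcs. We do not know whether the first of these models is universal.

Second, the facets in Theorem 1 are small perturbations of one inequality, because $\varepsilon$ is small. It would be useful to know how much of the structure survives when facets are needed only to a fixed accuracy.

Third, Theorem 3 rules out universality of $\operatorname{conv}(X)$ over the reals, but does not determine which rational polytopes occur there.

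## Appendix

We prove Theorem 3. The use of a quadratic weight to select a non-crossing representation follows an idea of Rote, Santos and Streinu [10] for expansive motions.

If all suppliers are good or all are bad, then $X$ does not depend on the values of the purities. So assume that both kinds occur, and let $P^0=\operatorname{conv}(X)$.

By [7, Proposition 1 and Corollary 1], $P^0$ is full-dimensional. Its vertices are obtained by opening any set of additional arcs in one of the following points: the origin, a single good supplier sending one unit, or a good–bad pair with both rows tight. We label the vertices by these index sets.

Let $\mathcal K$ be the cone generated by $P^0$. A point of $\mathcal K$ with $\sum x_j\le1$ is obtained from a point of $P^0$ by increasing $\mathbf y$. Also, $P^0$ is closed under increasing any $y_j$ up to $1$. Hence

$$P^0=\mathcal K\cap\Big\{\sum x_j\le1,\ \mathbf y\le\mathbf 1\Big\}.$$

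Every facet is therefore defined by one of these bounds or contains the origin.

**The slack matrix.** Give each good supplier $i$ a row with coordinate $\alpha_i=1/(1+p_i)$. Give each bad supplier $k$ a column with coordinate $\beta_k=|p_k|/(1+|p_k|)$. Add an extra row $\alpha=1$ and two extra columns $\beta=0$ and $\beta=1$. Order rows and columns by their coordinates.

For $\pi=\sum_j(f_jy_j-c_jx_j)$, define

$$\phi_i(\beta)=\alpha_i\beta(f_i-c_i)+(1-\alpha_i)(1-\beta)f_i,$$

$$\chi_k(\alpha)=\alpha\beta_kf_k+(1-\alpha)(1-\beta_k)(f_k-c_k).$$

Let $\phi$ and $\chi$ be zero on the extra row and columns. This identifies linear functions $\pi$ with families of affine functions $(\phi,\chi)$ that are zero on the extra lines.

Let $E_{ik}=\phi_i(\beta_k)+\chi_k(\alpha_i)$. For two suppliers, $E_{ik}$ is a positive multiple of the value of $\pi$ at their blend. The entries on the extra lines are positive multiples of $f_i$, $f_i-c_i$ and $f_k$, apart from two zero corners. So $\pi\ge0$ is valid exactly when $E\ge0$. In that case the set $Z$ of zero cells determines the tight vertices.

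Now regard each $E_{ik}$ as a linear form on the space of *all* families $(\phi,\chi)$, with arbitrary affine functions allowed on the extra lines too. On any three rows and three columns, the product of the second divided differences gives a linear relation among these forms, with signs

$$\begin{pmatrix}+&-&+\\-&+&-\\+&-&+\end{pmatrix}.\tag{8}$$

The zero set $Z$ of a valid inequality is therefore *closed*: if it contains the four negative cells of such a pattern, it contains all nine.

Call a set of cells *thin* if each of its cells is the first or last cell of the set in its row or in its column. Both closedness and thinness depend only on the order of the coordinates.

**Claim 1.** *The forms in a thin set are linearly independent.*

Suppose $\sum w_{ik}E_{ik}=0$ with nonempty thin support. In each row, $\sum_kw_{ik}=0$ and $\sum_kw_{ik}\beta_k=0$. Solving for the two end weights of the support in that row gives

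$$|w_{\rm first}|+|w_{\rm last}|\le\sum_{\text{interior}}|w|.$$

The same holds in each column. Add these inequalities over all rows and columns that meet the support. Every cell of the support occurs at least once on the left and at most once on the right. The lexicographically first cell occurs twice on the left. This is a contradiction.

**Claim 2.** *The rank of the forms in a closed set $Z$ is the largest size of a thin subset of $Z$.*

Take a nonnegative combination of the forms in $Z$. Its nonnegative representations $w$ on $Z$ all have the same total weight, as one sees by evaluating at $\phi\equiv1$, $\chi\equiv0$. We may therefore choose one that maximizes $\sum w_{ik}\alpha_i^2\beta_k^2$.

Suppose its support is not thin. Then the support contains the four negative cells of a pattern (8), so $Z$ contains all nine. Adding a small positive multiple of the relation keeps $w\ge0$. It also increases the objective, because the second divided difference of a square is $1$. This is a contradiction.

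So the cone generated by $Z$ is a finite union of cones generated by thin subsets. Claim 1 now gives the rank.

**Proof of Theorem 3.** Let $Z$ be the zero set of a facet through the origin. It includes the two corners. Any family $(\phi,\chi)$ whose matrix vanishes on $Z$ can be made zero on the extra lines in exactly one way, by adding a bi-affine function of $(\alpha,\beta)$ to $\phi$ and subtracting it from $\chi$. By Claim 2, the dimension of the space of functions $\pi$ whose matrix vanishes on $Z$ is therefore unchanged by small perturbations of the purities. For a facet, this dimension is one.

Since the rank is constant, this one-dimensional space varies continuously with the purities. The entries outside $Z$ remain positive. The bounds $\sum x_j\le1$ and $y_j\le1$ also keep their tight vertex labels. Thus, for sufficiently close rational purities, the vertex set of every facet of $P^0$ is the vertex set of a proper face of the perturbed polytope $P'$.

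Taking intersections embeds the face lattice of $P^0$ in that of $P'$. The two polytopes have the same dimension, so the embedding preserves maximal chains and hence dimensions. Applying the following observation by induction on dimension shows that it is onto. If all faces of the facets of a face $\Phi$ are matched, then every ridge of the image of $\Phi$ that lies in a matched facet lies in two matched facets. The facet adjacency graph of a polytope is connected, so all facets of the image of $\Phi$ are matched.

Hence $P^0$ and $P'$ are combinatorially equivalent. In particular, every cone $V(P^0,F)$ is combinatorially equivalent to a rational cone, and so cannot be the cone over a non-rational polytope. ∎
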